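# Low-Rank Adaptation Minimizers Without a Semidefinite Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace-norm regularization explains why fine-tuning problems can have low-rank solutions. Nguyen-Chi et al. (2026) proved that if the loss sees an update only through a linear map of rank $d$, then some global minimizer has rank $r$ with $r(r+1)/2\le d$. Their proof lifts the problem to a semidefinite program, selects an extreme point, and invokes the Barvinok–Pataki bound. We prove the full theorem with none of these steps. Our argument keeps the singular vectors of the update fixed and moves the middle factor along a symmetric direction until it becomes singular. It uses only the singular value decomposition and a dimension count. The same step proves the multi-stage theorem without induction. A rank-one direction gives the attention bounds, and shows that they hold at every local minimizer.

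## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a pretrained matrix $W_0\in\mathbb R^{m\times n}$ by training an additive update,

$$W=W_0+T,\qquad \operatorname{rank}(T)\le r.$$

Weight decay on the two factors of $T$ amounts to a trace-norm penalty on $T$ (Recht et al., 2010). The rank constraint therefore costs nothing once the trace-norm problem has a minimizer of rank at most $r$. Jang et al. (2024) found such minimizers for linearized networks. Nguyen-Chi et al. (2026) found them for any well-posed loss that factors through a linear map of $T$.

Both proofs replace $T$ by a positive semidefinite (PSD) matrix of order $m+n$, reduce the rank of that matrix, and translate back. This suggests a question:

> *Can the rank bound be read directly from the update itself?*

**Contributions.** It can. Let $T=U\Sigma V^\top$ be a compact singular value decomposition (SVD) of rank $r$. For symmetric $X$,

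$$\|U(\Sigma-X)V^\top\|_\star=\|T\|_\star-\operatorname{tr}X\qquad\text{whenever }\Sigma-X\succeq0 .$$

There are $r(r+1)/2$ independent directions $X$. If the loss makes fewer linear observations than that, it misses one of them, and moving along that direction lowers the rank at no cost.

*Table 1: What each proof of the single-block bound uses.*

| | **This work** | Nguyen-Chi et al. (2026) | Jang et al. (2024) | Via faces (Section 2) |
|---|---|---|---|---|
| PSD lift and its equivalence with the original problem | No | Yes | Yes | No |
| Extreme points or faces | No | Yes | No | Yes |
| Quoted rank or face theorem | No | Yes | No | Yes |

- **A direct proof of the representer theorem.** Theorem 4.1 is the main theorem of Nguyen-Chi et al. (2026), with the same hypotheses and conclusion. Its complete proof is Appendix A.1.
- **All stages at once.** Any global minimizer of least total rank satisfies the bound in every block (Theorem 4.3).
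- **Attention bounds at every local minimizer.** Their query, key, value and output bounds were stated for global minimizers of least total rank. Theorem 4.4 removes this restriction.

## 2 Related works

**Rank reduction through semidefinite programs.** The count $r(r+1)/2$ comes from Barvinok (1995) and Pataki (1998). Moving along an unobserved direction until a PSD matrix becomes singular is the classical way to prove their bound. It is the matrix form of the elimination step in Carathéodory's theorem, and we borrow it. The closest proof to ours is that of Jang et al. (2024, Theorem 3.1), who repeat this move on the lifted problem. Nguyen-Chi et al. (2026) use the same lift and cite the bound. Our simplification is to apply the move to the factor $\Sigma$, which is already positive definite, so that nothing needs to be lifted.

**Geometry of the trace-norm ball.** The faces of this ball are known (So, 1990; de Sá, 1994). Combining their dimensions with the general representer theorem of Boyer et al. (2019) gives another route to the bound. Drusvyatskiy et al. (2015) and Li and Xie (2023) use faces to prove related rank inequalities for rectangular matrices. Hoheisel and Paquette (2022) characterize the segments on which the trace norm is constant. Fadili et al. (2023) study injectivity on the matrices $UXV^\top$, with $X$ symmetric, as a necessary condition for strong minima. These directions are therefore not new. We need only the elementary fact that the norm is affine along them, and no classification of faces or subgradients.

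**Attention and representer theorems.** The attention invariances used below, and the idea of minimizing total rank, are due to Nguyen-Chi et al. (2026). They exploit the invariances by compressing each update with orthogonal projectors, in the spirit of matrix representer theorems (Argyriou et al., 2009). We use a rank-one choice of $X$ instead.

## 3 Problem setup

We write $\|T\|_\star$ for the sum of the singular values of $T$, and $\mathbb S^r$ for the real symmetric $r\times r$ matrices. The models below are those of Nguyen-Chi et al. (2026).

**Single adapted block.** Let $\Phi:\mathbb R^{m\times n}\to\mathcal E$ be a linear map into a Euclidean space. Its *bottleneck rank* $d_\Phi$ is the dimension of its range. The objective is

$$F(T)=g(\Phi(T))+\lambda\|T\|_\star,\qquad\lambda>0, \tag{3.1}$$

where any frozen affine shift is absorbed into $g$. The basic example is $\Phi(T)=TH$ for a matrix $H$ of frozen features.

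**Multiple adapted layers.** For a finite tuple of updates $\mathbf T=(T_j)$, the objective is

$$F(\mathbf T)=\mathcal L(\mathbf T)+\sum_j\lambda_j\|T_j\|_\star,\qquad\lambda_j>0. \tag{3.2}$$

**Definition 3.1 (Observation map).** A linear map $\Phi$ *observes block $j$ at $\mathbf T$* if, whenever $\Phi(\Delta)=0$, replacing $T_j$ by $T_j+\Delta$ and keeping the other blocks fixed leaves $\mathcal L$ unchanged.

In the *$L$-stage model*, blocks are indexed by a stage $t\le L$ and a label $S$. Starting from a fixed state $z_{L+1}$, the network computes

$$z_t=g_t\bigl(\{\Phi_{t,S}(T_{t,S},z_{t+1})\}_S,\;z_{t+1}\bigr)\quad(t=L,\dots,1),\qquad \mathcal L=g_0(z_1).$$

Each $\Phi_{t,S}(\cdot,z)$ is linear. We denote its rank by $d_{t,S}(z)$, and the largest such rank over reachable states by $d_{t,S}^{\max}$.

**Attention mechanism.** Consider one module in a stack of attention modules, with head set $\mathcal A$. On sample $i\le N$ it receives token matrices $H_{Q,i},H_{K,i},H_{V,i}$, which depend only on upstream updates. There are $\varrho_{Q,i}$ query tokens and $\varrho_{K,i}$ key tokens. Suppressing the head index, each head forms

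$$\widetilde S_i=(W_{S,0}+T_S)H_{S,i}\quad(S=Q,K,V),\qquad A_i=\operatorname{softmax}_{\rm row}\bigl(\widetilde Q_i^\top\widetilde K_i/\sqrt{d_k}+M_i\bigr).$$

Here $\widetilde Q_i$ and $\widetilde K_i$ have $d_k$ rows, $\widetilde V_i$ has $d_v$ rows, and the mask $M_i$ leaves at least one key in each row. The module's updates affect the rest of the network only through

$$O_i=\sum_{a\in\mathcal A}W_O^{(a)}\widetilde V_i^{(a)}\bigl(A_i^{(a)}\bigr)^\top .$$

The matrices $W_O^{(a)}$ are the column blocks of $W_{O,0}+T_O\in\mathbb R^{d_{\rm out}\times|\mathcal A|d_v}$. Any subset of the $Q/K/V/O$ blocks may be adapted, and the other updates are zero. Dropping the index $i$ means concatenating over samples, as in $H_Q=[H_{Q,1},\dots,H_{Q,N}]$.

**Standing assumption.** The forward pass is deterministic, and the real-valued losses $g$ and $\mathcal L$ are lower semicontinuous and bounded below. For $\mathcal L$, this holds when $g_0$ has these properties and the stage maps are continuous. We assume neither convexity nor differentiability.

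## 4 Main results

### 4.1 Low-rank minimizers for a single block

**Theorem 4.1 (Nguyen-Chi et al., 2026, Theorem 4.1).** *The objective (3.1) has a global minimizer. For every global minimizer $\tilde T$ there is a global minimizer $T^\star$, of rank $r$, such that*

$$\Phi(T^\star)=\Phi(\tilde T)\qquad\text{and}\qquad\frac{r(r+1)}2\le d_\Phi .$$

*In particular, $r\le\min\bigl\{m,\,n,\,\lfloor(\sqrt{8d_\Phi+1}-1)/2\rfloor\bigr\}$.*

**Proof idea.** Take a minimizer $U\Sigma V^\top$ of least rank among those with the given observations. If $r(r+1)/2>d_\Phi$, some symmetric $X\ne0$ has $\Phi(UXV^\top)=0$. Choose its sign so that $\operatorname{tr}X\ge0$, and increase $s$ until $\Sigma-sX$ becomes singular. The loss stays fixed, the norm does not grow, and the rank drops, which is a contradiction. See Appendix A.1.

**Remark 4.2 (Why the lift can be dropped).** The minimum-trace lift of $U\Sigma V^\top$ is $R\Sigma R^\top$, where $R$ stacks $U$ above $V$. The Barvinok–Pataki directions at this point are the matrices $RXR^\top$, whose off-diagonal blocks are $UXV^\top$. The lifted argument thus only ever changes the $r\times r$ factor $\Sigma$.

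**Extension to $L$ adapted layers.** The next statement contains Theorem 4.3 of Nguyen-Chi et al. (2026).

**Theorem 4.3 (Several blocks).** *The objective (3.2) has a global minimizer. Let $\mathbf T^\star$ be any global minimizer for which $\sum_j r_j$ is least, where $r_j=\operatorname{rank}(T_j^\star)$. Then $r_j(r_j+1)/2\le d_\Phi$ for every map $\Phi$ that observes block $j$ at $\mathbf T^\star$. In the $L$-stage model, with $z^\star_t$ the states produced by $\mathbf T^\star$,*

$$\frac{r_{t,S}(r_{t,S}+1)}2\le d_{t,S}(z_{t+1}^\star)\le d_{t,S}^{\max}\qquad\text{for all }t,S.$$

### 4.2 Rank bounds for multi-head attention

**Theorem 4.4 (Attention).** *At every local minimizer of (3.2), the adapted blocks of each module and head satisfy*

$$\begin{aligned}
\operatorname{rank}(T_Q),\ \operatorname{rank}(T_K)&\le\min\Bigl\{d_k,\ \operatorname{rank}(H_Q),\ \operatorname{rank}(H_K),\ \textstyle\sum_i(\varrho_{K,i}-1)\Bigr\},\\
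\operatorname{rank}(T_V)&\le\min\Bigl\{d_v,\ \operatorname{rank}(H_V),\ \textstyle\sum_i\operatorname{rank}(A_i)\Bigr\},\\
\operatorname{rank}(T_O)&\le\min\Bigl\{d_{\rm out},\ |\mathcal A|d_v,\ \textstyle\sum_i\varrho_{Q,i}\Bigr\}.
\end{aligned}$$

*All features and attention matrices are evaluated at that minimizer.*

Applied to the minimizer in Theorem 4.3, this gives Theorems 4.4 and 4.5 of Nguyen-Chi et al. (2026).

**Proof idea.** Each block is observed by a map of the form $\Delta\mapsto B\Delta C$. If the block has larger rank than $B$ or $C$, the unobserved direction can be chosen as $X=xx^\top$. Its trace is positive, so any small step strictly improves the objective. See Appendix A.3.

## 5 Conclusion

The bottleneck-rank theorem follows from one symmetric perturbation of the SVD. The same perturbation handles multiple stages and attention, and it replaces the lift, the extreme-point argument, the stagewise induction and the projector compression.

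**Limitations.** The contribution is a shorter proof, together with the extension of the attention bounds to all local minimizers. The numerical bounds are unchanged, and the underlying rank-reduction move is classical. We do not treat the stationary-point and generalization results of Nguyen-Chi et al. (2026), or the convergence of training.

## References

- A. Argyriou, C. A. Micchelli and M. Pontil (2009). When is there a representer theorem? Vector versus matrix regularizers. *JMLR* 10.
- A. Barvinok (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13.
- C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss (2019). On representer theorems and convex regularization. *SIAM J. Optim.* 29.
- E. M. de Sá (1994). Faces of the unit ball of a unitarily invariant norm. *Linear Algebra Appl.* 197/198.
- D. Drusvyatskiy, S. A. Vavasis and H. Wolkowicz (2015). Extreme point inequalities and geometry of the rank sparsity ball. *Math. Program.* 152.
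- J. Fadili, T. T. A. Nghia and D. N. Phan (2023). Geometric characterizations for strong minima with applications to nuclear norm minimization problems. arXiv:2308.09224.
- T. Hoheisel and E. Paquette (2022). Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442.
- E. J. Hu et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- U. Jang, J. D. Lee and E. K. Ryu (2024). LoRA training in the NTK regime has no spurious local minima. *ICML*.
- Y. Li and W. Xie (2023). On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. arXiv:2305.07638.
- L. Nguyen-Chi, Q. Nguyen, T. Nguyen-Cung and B. T. Nguyen (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
- G. Pataki (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23.
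- B. Recht, M. Fazel and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.
- W. So (1990). Facial structures of Schatten $p$-norms. *Linear Multilinear Algebra* 27.

## A Proofs for main results

### A.1 Proof of Theorem 4.1

If $U$ and $V$ have orthonormal columns and $M\succeq0$, then

$$\|UMV^\top\|_\star=\operatorname{tr}M. \tag{A.1}$$

Indeed, an eigendecomposition $M=PDP^\top$ gives the SVD $(UP)D(VP)^\top$.

**Lemma A.1 (Rank reduction).** *If $T$ has rank $r$ and $r(r+1)/2>d_\Phi$, there is a matrix $T'$ with*

$$\Phi(T')=\Phi(T),\qquad\|T'\|_\star\le\|T\|_\star,\qquad\operatorname{rank}(T')<r.$$

*Proof.* Let $T=U\Sigma V^\top$ be a compact SVD, so $\Sigma$ is $r\times r$ and positive definite. Since $\dim\mathbb S^r=r(r+1)/2>d_\Phi$, some nonzero $X\in\mathbb S^r$ satisfies $\Phi(UXV^\top)=0$. Replacing $X$ by $-X$ if necessary, assume $\operatorname{tr}X\ge0$.

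Then $X$ has a positive eigenvalue, so there is a largest $s\ge0$ with $\Sigma-sX\succeq0$. This matrix is singular, since otherwise $s$ could be increased. Hence $T'=U(\Sigma-sX)V^\top$ has rank less than $r$. It satisfies $\Phi(T')=\Phi(T)$ by the choice of $X$, and by (A.1),

$$\|T'\|_\star=\operatorname{tr}\Sigma-s\operatorname{tr}X\le\|T\|_\star. \qquad\square$$

*Proof of Theorem 4.1.* The function $F$ is lower semicontinuous and tends to infinity with $\|T\|_\star$, so it attains its minimum. Among the global minimizers with the same image under $\Phi$ as $\tilde T$, let $T^\star$ have least rank $r$. If $r(r+1)/2>d_\Phi$, Lemma A.1 produces another such minimizer of smaller rank, which is impossible. The last assertion follows by solving the quadratic inequality for $r$. $\square$

### A.2 Proof of Theorem 4.3

A global minimizer exists for the same reason as above. Suppose that $\Phi$ observes block $j$ at $\mathbf T^\star$ and that $r_j(r_j+1)/2>d_\Phi$. Apply Lemma A.1 to $T_j^\star$ and keep the other blocks fixed. The loss is unchanged, the penalty does not increase, and the total rank drops. This contradicts the choice of $\mathbf T^\star$.

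In the $L$-stage model, $z_{t+1}^\star$ does not depend on $T_{t,S}$, and $T_{t,S}$ enters the recursion only through $\Phi_{t,S}(T_{t,S},z_{t+1}^\star)$. So $\Phi_{t,S}(\cdot,z_{t+1}^\star)$ observes that block, and the stagewise bound follows. $\square$

### A.3 Proof of Theorem 4.4

**Lemma A.2 (Two-sided observations).** *If $\mathbf T$ is a local minimizer of (3.2) and $\Delta\mapsto B\Delta C$ observes block $j$ at $\mathbf T$, then*

$$\operatorname{rank}(T_j)\le\min\{\operatorname{rank}(B),\operatorname{rank}(C)\}.$$

*Proof.* Let $T_j=U\Sigma V^\top$ be a compact SVD of rank $r$. If the bound fails, some unit vector $x\in\mathbb R^r$ has $BUx=0$ or $x^\top V^\top C=0$. In either case $BUxx^\top V^\top C=0$. Replacing $T_j$ by $U(\Sigma-sxx^\top)V^\top$ therefore preserves the loss. For all small $s>0$, (A.1) shows that it lowers the objective by $\lambda_js$, contradicting local minimality. $\square$

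*Proof of Theorem 4.4.* Fix a module and a head, and set

$$J_i=I-\varrho_{K,i}^{-1}\mathbf 1\mathbf 1^\top,\qquad J=\operatorname{blkdiag}(J_1,\dots,J_N),\qquad \operatorname{rank}(J)=\sum_i(\varrho_{K,i}-1).$$

A change $E$ in the scores of sample $i$ with $EJ_i=0$ is constant along each row, so it leaves $A_i$ unchanged. For each block we now give a pair $(B,C)$ such that $B\Delta C=0$ leaves every $O_i$ unchanged, and we apply Lemma A.2.

**Query.** Adding $\Delta$ to $T_Q$ changes the scores by $H_{Q,i}^\top\Delta^\top\widetilde K_i/\sqrt{d_k}$. Take $B=(\widetilde KJ)^\top$ and $C=H_Q$. Since $\widetilde K=(W_{K,0}+T_K)H_K$ has $d_k$ rows, the rank of $B$ is at most each of $d_k$, $\operatorname{rank}(H_K)$ and $\operatorname{rank}(J)$.

**Key.** Adding $\Delta$ to $T_K$ changes the scores by $\widetilde Q_i^\top\Delta H_{K,i}/\sqrt{d_k}$. Take $B=\widetilde Q^\top$ and $C=H_KJ$. The rank of $B$ is at most $d_k$ and $\operatorname{rank}(H_Q)$. The rank of $C$ is at most $\operatorname{rank}(H_K)$ and $\operatorname{rank}(J)$.

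**Value.** Adding $\Delta$ to $T_V$ in head $a$ changes $O_i$ by $W_O^{(a)}\Delta H_{V,i}A_i^\top$. Take $B=W_O^{(a)}$, which has $d_v$ columns, and $C=H_V\operatorname{blkdiag}(A_1^\top,\dots,A_N^\top)$. The rank of $C$ is at most $\operatorname{rank}(H_V)$ and $\sum_i\operatorname{rank}(A_i)$.

**Output.** Adding $\Delta$ to $T_O$ changes $O_i$ by $\Delta Y_i$, where $Y_i$ stacks the head outputs $\widetilde V_i^{(a)}(A_i^{(a)})^\top$. Take $B=I_{d_{\rm out}}$ and $C=[Y_1,\dots,Y_N]$, which has $|\mathcal A|d_v$ rows and $\sum_i\varrho_{Q,i}$ columns.

These four cases give the stated bounds. $\square$
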